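\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\C}[1]{\mathrm{C}^{#1}}
\newcommand{\PL}{\textup{P\L}}
\newcommand{\MBo}{\textup{MB}$^0$}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}

\title{Non-isolated minima without a continuous Hessian:\\
Polyak--\L ojasiewicz still implies Morse--Bott}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a local minimum of a $\C2$ function, the Polyak--\L ojasiewicz inequality (\PL), the error bound, quadratic growth and the Morse--Bott property are equivalent, by a theorem of Rebjock and Boumal. Their proof depends on continuity of the Hessian. We show that the central implication survives without it. If a $\C1$ function is \PL{} and has a second-order Taylor expansion at each minimizer, then its minimizers form a locally flat topological submanifold, whose dimension and tangent spaces are given by the kernel of the Hessian. The Hessian may be discontinuous and unbounded, and the submanifold need not be a graph in any direction. Neither the error bound nor quadratic growth can replace \PL, and we determine all implications among the four conditions for twice differentiable functions. We also extend the full equivalence to Hessians that oscillate by less than the growth constant $\mu$. The sharp thresholds for the oscillation are $\mu$ for the manifold structure and $4\mu$ for the equivalence of the three inequalities.
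\end{abstract}

\section{Introduction}

This paper is about the local geometry of the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is $\C1$ and its minimizers may form a continuum. Fix a local minimum $\bar x$, put $f_S=f(\bar x)$, and let $S$ be the set of local minima at which $f$ takes the value $f_S$. Fast local convergence of algorithms to $S$ is usually derived from one of three inequalities.

\begin{definition}
Let $\mu>0$. The \emph{Polyak--\L ojasiewicz} inequality, the \emph{error bound} and \emph{quadratic growth} with constant $\mu$ require, for all $x$ near $\bar x$,
\begin{align}
\|\nabla f(x)\|^2&\ge 2\mu\,(f(x)-f_S), \tag{\PL}\\
\|\nabla f(x)\|&\ge \mu\dist(x,S), \tag{EB}\\
f(x)-f_S&\ge \tfrac{\mu}{2}\dist(x,S)^2. \tag{QG}
\end{align}
\end{definition}

A fourth condition is geometric. The \emph{Morse--Bott} property (MB) asks that $S$ be a $\C1$ submanifold near $\bar x$ with tangent space $\ker\nabla^2f(\bar x)$. Rebjock and Boumal~\cite{RB} proved that the four conditions are equivalent when $f$ is $\C2$. Their main step is that \PL{} forces $S$ to be a manifold~\cite[Thm.~2.16]{RB}.

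Some second-order regularity is needed for this. The function $x^2y^2/(x^2+y^2)$ is \PL{} and has a Lipschitz gradient, and its minimizers form a cross~\cite[Rem.~2.19]{RB}. But this function has no Hessian at all at the singular point of $S$. It leaves open whether singularities are excluded by the \emph{continuity} of the Hessian or by its mere \emph{existence}. We use the following notions to settle the question.

\begin{definition}\label{def:mb}
We say $f$ \emph{has a Hessian} at $p\in S$ if there is a symmetric matrix $H_p$ with
\[
f(p+v)=f_S+\tfrac12\langle v,H_pv\rangle+o(\|v\|^2)\qquad\text{as }v\to0 .
\]
We say $f$ has the \emph{topological Morse--Bott property} $\mu$-\MBo{} at $p$ if, in addition,
\begin{itemize}
\item near $p$, the set $S$ is a topological manifold of dimension $\dim\ker H_p$,
\item the tangent cone $\mathrm T_pS$ equals $\ker H_p$, and
\item the non-zero eigenvalues of $H_p$ are at least $\mu$.
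\end{itemize}
\end{definition}

A twice differentiable function has a Hessian at every $p\in S$. No uniformity in $p$ is asked of $H_p$ or of the remainder.

\subsection{Contributions}

The main result can be stated in one line:
\begin{quote}\centering
\emph{If $f$ has a Hessian at each minimizer, then \PL{} implies \MBo.}
\end{quote}
Table~\ref{tab} collects what we prove. In more detail:
\begin{itemize}
\item Theorem~\ref{th:main} is the statement above, in every dimension and codimension. It also shows that $S$ is locally flat, and that the rank of $H_p$ is locally constant even though $H_p$ may be discontinuous.
\item Theorem~\ref{th:jump} extends the four-way equivalence to functions whose second derivatives oscillate by at most $\omega<\mu$, with a loss of at most $\omega$ in the constant. Letting $\omega\to0$ recovers the equivalence of~\cite{RB}. Its two ingredients hold for $\omega<4\mu$ and $\omega<\mu$ respectively, and both thresholds are sharp.
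\item Section~\ref{sec:ex} marks the limits of Theorem~\ref{th:main}. The conclusion \MBo{} cannot be raised to MB, and the hypothesis \PL{} cannot be lowered to EB. For twice differentiable functions, the only implications among \PL, EB, QG and \MBo{} are those generated by
\[
\text{\MBo}\ \Longleftarrow\ \PL\ \Longrightarrow\ \text{EB}\ \Longrightarrow\ \text{QG}.
\]
\end{itemize}

\begin{table}[h]\centering
\begin{tabular}{|l|l|l|l|}\hline
Implication & Regularity & Statement & Limitation\\\hline
\PL{} $\Rightarrow$ \MBo & Hessian at each $p\in S$ & Thm.~\ref{th:main} & Ex.~\ref{ex:spiral}, \ref{ex:eb}\\\hline
QG $\Rightarrow$ EB, \PL & oscillation $\omega<4\mu$ & Prop.~\ref{prop:qg-eb} & false for $\omega=4\mu$\\\hline
QG $\Rightarrow$ $S$ is a Lipschitz graph & oscillation $\omega<\mu$ & Prop.~\ref{prop:graph} & false for $\omega=\mu$\\\hline
all four equivalent & $\omega<\mu$, Hessian at $\bar x$ & Thm.~\ref{th:jump} & Ex.~\ref{ex:qg}, \ref{ex:mb}\\\hline
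\end{tabular}
\caption{Implications that hold without a continuous Hessian.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Smooth cost functions.}
Feehan~\cite{Fee} proved \PL{} $\Rightarrow$ MB for analytic functions, and~\cite{RB} lowered the requirement to $\C2$. Boumal, Criscitiello and Rebjock~\cite{BCR} then found a global normal form for $\C\infty$ globally \PL{} functions, which Sontag~\cite{Son} extended to other gradient-dominance conditions. To our knowledge, all earlier proofs that $S$ is a manifold apply the implicit function theorem to components of $\nabla f$. That method presents $S$ as a graph, so by Example~\ref{ex:spiral} it cannot prove Theorem~\ref{th:main}.

\paragraph{Low regularity.}
For $\C1$ functions, \PL{} $\Rightarrow$ EB $\Rightarrow$ QG with the same constant; see~\cite{KNS,CM} and~\cite[Table~1]{RB}. Squared distance functions show that \PL{} alone permits very irregular sets of minima~\cite{Gar}. The retraction onto $S$ along a descent flow, which we use, goes back to \L ojasiewicz and Kurdyka~\cite{Kur}. Cibotaru and Galaz-Garc\'ia~\cite{CG} strengthened it to a mapping cylinder neighborhood, which restricts wild embeddings but allows singular $S$. Josz and Ouyang~\cite{JO} relate growth and \L ojasiewicz exponents for nonsmooth functions when $S$ is an embedded group orbit.

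\paragraph{Manifolds from infinitesimal data.}
Reifenberg's theorem~\cite{Rei} recognizes manifolds from flatness that is uniform over points and scales. We have flatness only below a scale that depends on the point. That alone is insufficient: a level set of an everywhere differentiable function with non-vanishing gradient can branch~\cite{Ele}. Closer in spirit are the inverse function theorem for everywhere differentiable maps~\cite{SR}, and the use of controlled topology by Lytchak and Nagano~\cite{LN} to recognize manifolds from their tangent cones under a curvature bound. Gluing nearby charts with the Edwards--Kirby theorem is a standard technique; see~\cite{Sie}.

\subsection{Notation and preliminaries}

We write $B(x,r)$ for an open ball and $B_r=B(0,r)$. We normalize $f_S=0$, so that near $\bar x$ we have $f\ge0$ and $S=\{f=0\}$. The tangent cone $\mathrm T_pS$ consists of the limits of $(x_j-p)/t_j$ with $x_j\in S$ and $t_j\downarrow0$. Manifolds are separable, metrizable and, unless stated otherwise, without boundary. In a \emph{locally Euclidean} space, the dimension may differ between components.

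Two of the three requirements in \MBo{} follow from a Taylor expansion at one point, much as in~\cite[Prop.~2.7]{RB}.

\begin{lemma}\label{lem:point}
If $\mu$-\textup{QG} holds around $p\in S$ and $f$ has a Hessian at $p$, then $\mathrm T_pS=\ker H_p$ and the non-zero eigenvalues of $H_p$ are at least $\mu$.
\end{lemma}
\begin{proof}
Take $p=0$ and $K=\ker H_p$, and note $H_p\succeq0$. For $x\in S$ we have $\langle x,H_px\rangle=o(\|x\|^2)$, hence $\dist(x,K)=o(\|x\|)$. For $v\in K$, QG gives $\dist(v,S)=o(\|v\|)$. Thus $\mathrm T_pS=K$. Let $v\perp K$ be a unit vector. A point of $S$ nearest to $tv$ has norm at most $2t$, so it is within $o(t)$ of $K$. Therefore $\dist(tv,S)=t+o(t)$, and QG yields $\langle v,H_pv\rangle\ge\mu$.
\end{proof}

We work in $\R^n$ for brevity. On a Riemannian manifold, passing to normal coordinates changes the constants in \PL, EB and QG by arbitrarily little, and preserves the existence of Hessians on $S$. So Theorem~\ref{th:main} holds there as stated. The results of Section~\ref{sec:jump} hold with an arbitrarily small loss if the oscillation is measured in those coordinates.

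\section{\PL{} implies a manifold of minima}\label{sec:main}

\begin{theorem}\label{th:main}
Suppose $f$ is $\C1$, satisfies $\mu$-\PL{} around $\bar x$, and has a Hessian at every point of $S$ near $\bar x$. Then $f$ satisfies $\mu$-\MBo{} at every point $p\in S$ near $\bar x$. In particular, $\operatorname{rank}H_p$ is constant near $\bar x$. Moreover, $S$ is locally flat: a homeomorphism from a neighborhood of $\bar x$ onto $\R^n$ carries $S$ onto a linear subspace.
\end{theorem}

The proof studies the closed set $N$ of points where $S$ is not locally Euclidean. If $N$ is non-empty, Baire's theorem makes the Taylor expansions nearly uniform on a relatively open piece of $N$. Near that piece, the descent flow shows that a linear projection of $S$ is a homotopy equivalence, with errors that are small relative to the distance to $N$. Off $N$, we can deform this projection into a homeomorphism. The homeomorphism extends across $N$, which is a contradiction.

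\subsection{Three tools from topology}

The first tool is the local form of the $\alpha$-approximation theorem of Chapman and Ferry~\cite{CF}. The literature usually records global versions, so Appendix~\ref{app} derives this form from published statements.

\begin{theorem}\label{th:alpha}
For each $k\ge1$ and $\eps>0$ there is $\delta>0$ with the following property. Let $X$ be a $k$-manifold and $\phi\colon X\to B_{10}\subset\R^k$ a proper continuous map. Suppose there are a continuous map $\psi\colon B_9\to X$ and a homotopy $G_t\colon\phi^{-1}(B_9)\to X$ from the inclusion to $\psi\phi$, such that $\|\phi\psi-\id\|\le\delta$ and $\|\phi G_t-\phi\|\le\delta$ everywhere. Then there is an open embedding $h\colon B_1\to X$ with $\|\phi h-\id\|\le\eps$.
\end{theorem}

The second is a consequence of~\cite[Thm.~5.1]{EK}.

\begin{theorem}[Edwards--Kirby]\label{th:ek}
For each $k$ and $\tau,\eps>0$ there is $\gamma>0$ with the following property. Let $C\subseteq\bar B_3\subset\R^k$ be compact. If an embedding of the open $\tau$-neighborhood of $C$ into $\R^k$ moves points by at most $\gamma$, then it agrees on $C$ with a homeomorphism of $\R^k$ that moves points by at most $\eps$.
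\end{theorem}

In~\cite{EK} the compact set and its neighborhood are fixed. To make $\gamma$ independent of $C$, fix a grid of closed cubes of diameter less than $\tau/2$. Replace $C$ by the union of the cubes that meet it, and use the $\tau/2$-neighborhood of that union. Only finitely many cases remain.

The third tool is needed only for the last sentence of Theorem~\ref{th:main}.

\begin{theorem}[Flatness criterion]\label{th:flat}
Let $S$ be a topological $k$-manifold that is closed in an open subset of $\R^n$, with $k<n$. Suppose every neighborhood $V$ of every point of $S$ contains a neighborhood $V'$ of that point such that the inclusion $V'\setminus S\to V\setminus S$ factors up to homotopy through the sphere $\Sph^{n-k-1}$. Then $S$ is locally flat.
\end{theorem}

In the usual terminology, the hypothesis makes $S$ locally $1$-co-connected ($1$-LCC) if $n-k\ne2$, and locally homotopically unknotted if $n-k=2$. These conditions imply local flatness: see~\cite[Chs.~5--7]{DV} and~\cite{Cha} for $n\ge5$, \cite[\S9.3]{FQ} for $n=4$, and~\cite{Bin,Nic} for $n=3$. The case $n=2$ follows from the Schoenflies theorem, and $k=0$ is trivial.

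\subsection{Removing a singular set}

The next proposition does not involve $f$. It is essential that its constant does not depend on the closed set $F$.

\begin{proposition}\label{prop:remove}
For each $k\ge1$ there is $\delta=\delta_k>0$ with the following property. Let $Y$ be a separable metric space and $\phi\colon Y\to B_4\subset\R^k$ a proper continuous map. Let $F\subseteq\R^k$ be closed with $0\in F$, and put $\rho=\dist(\cdot,F)$. Assume:
\begin{enumerate}
\item[(i)] $Y\setminus\phi^{-1}(F)$ is locally Euclidean, and $\phi$ is injective on $\phi^{-1}(F)$;
\item[(ii)] there are a continuous map $\psi\colon B_3\to Y$ and a homotopy $G_t\colon\phi^{-1}(B_3)\to Y$ from the inclusion to $\psi\phi$ such that
\[
\|\phi\psi(u)-u\|\le\delta\rho(u),\qquad \|\phi G_t(y)-\phi(y)\|\le\delta\rho(\phi(y)).
\]
\end{enumerate}
Then $\phi^{-1}(B_{1/2})$ is homeomorphic to an open subset of $\R^k$.
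\end{proposition}

\begin{proof}
The function $\rho$ is $1$-Lipschitz and $\rho(u)\le\|u\|$. Throughout, $\delta\le\eps\le10^{-3}$.

\medskip\noindent\emph{Step 1: $X=\phi^{-1}(B_2\setminus F)$ is a $k$-manifold.}
Let $m$ be the dimension of $X$ at a point $x$. Put $c=\phi(x)$, $r=\rho(c)/2$, $D=B(c,r)$ and $D'=\bar B(c,r/2)$. Then $D\subseteq B_3\setminus F$, and $\phi^{-1}(D')$ is compact. In homology with coefficients $\mathbb Z/2$, the map
\[
\mathrm H_m\big(\phi^{-1}(D),\phi^{-1}(D\setminus D')\big)\longrightarrow \mathrm H_m(Y,Y\setminus\{x\})
\]
is non-zero, because the $m$-dimensional part of $\phi^{-1}(D)$ has a fundamental class along each compact set~\cite[Lem.~3.27]{Hat}. On $D$ we have $\delta\rho<r/2$, so $G$ is a homotopy of maps of these pairs. Hence the displayed map factors through $\mathrm H_m(D,D\setminus D')$. That group vanishes unless $m=k$.

\medskip
Call $h$ an \emph{$\eps$-chart} if it is a continuous injection from an open subset of $B_{3/2}\setminus F$ to $Y$ with $\|\phi h(u)-u\|\le\eps\rho(u)$. Such a map takes values in $X$. By invariance of domain it is an open embedding.

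\medskip\noindent\emph{Step 2: charts cover whole fibers.}
Suppose the domain of an $\eps$-chart $h$ contains $Q=\bar B(u,5\eps\rho(u))$. We claim that $\phi^{-1}(u)\subseteq h(Q)$.

Let $x\in\phi^{-1}(u)$ and $u'=\phi h(u)$. Join $x$ to $h(u)$ by following $G_t(x)$, then the image under $\psi$ of the segment $[u,u']$, then $G_{1-t}(h(u))$. Along this path, $\phi$ stays within $3\eps\rho(u)$ of $u$. If $h(w)$ lies on the path, then
\[
\|w-u\|\le3\eps\rho(u)+\eps\rho(w)\le4\eps\rho(u)+\eps\|w-u\|,
\]
so $w\in Q$. Thus the path is in the open image of $h$ exactly when it is in the compact set $h(Q)$. This happens at one endpoint, so it happens always, and $x\in h(Q)$.

\medskip\noindent\emph{Step 3: local charts.}
Let $c\in B_1\setminus F$ and $r=\rho(c)/10$. The ball $B(c,10r)$ lies in $B_2\setminus F$, and $\rho\le20r$ on it. After rescaling by $1/r$, the restriction of $\phi$ over this ball satisfies the hypotheses of Theorem~\ref{th:alpha} with errors at most $20\delta$. So there is an $\eps$-chart on $B(c,\rho(c)/10)$, provided $\delta$ is small in terms of $k$ and $\eps$.

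\medskip\noindent\emph{Step 4: gluing.}
Choose a maximal family of points $c_i\in B_1\setminus F$ for which the balls $B(c_i,\rho(c_i)/300)$ are disjoint. Put $r_i=\rho(c_i)/100$ and $D_i^s=B(c_i,sr_i)$. By maximality the balls $D_i^1$ cover $B_1\setminus F$. We have
\begin{equation}\label{eq:whitney}
90r_i\le\rho\le110r_i\quad\text{on }D_i^{10}.
\end{equation}
Hence, if $D_i^{10}$ meets $D_l^{10}$, then $r_i$ and $r_l$ are within a factor $2$. By volume comparison, each $D_i^{10}$ meets fewer than $M=M(k)$ others. Color the indices with colors $1,\dots,M$ so that balls $D_i^{10}$ of the same color are disjoint. Put $s_j=2-j/M$, and let $E_j$ be the union of the balls $D_i^{s_j}$ of color at most $j$.

We prove by induction on $j$ that \emph{for every $\eps$ there is an $\eps$-chart on $E_j$, provided $\delta$ is small in terms of $k$, $j$ and $\eps$}. The set $E_0$ is empty. For the inductive step, let $\eps'\le\eps/2$ be a number to be fixed below. For small $\delta$ we have an $\eps'$-chart $h$ on $E_{j-1}$ and, by Step~3, an $\eps'$-chart $h_i$ on $D_i^{10}$ for each $i$ of color $j$.

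Let $E'\subseteq E_{j-1}$ be the union of the balls $D_l^{s_j}$ of color less than $j$. For $i$ of color $j$, let $C_i$ be the closure of $E'\cap D_i^3$, and let $U_i$ be its open $r_i/(2M)$-neighborhood. Neighboring radii are within a factor $2$ and $s_{j-1}-s_j=1/M$, so $U_i\subseteq E_{j-1}\cap D_i^4$. Step~2 applied to $h_i$ shows that $h(U_i)$ lies in the image of $h_i$. So $e_i=h_i^{-1}h$ is an embedding of $U_i$, and by~\eqref{eq:whitney} it moves points by at most $220\eps'r_i$.

Now fix $\eps'$ so that $220\eps'\le\gamma$, where $\gamma$ comes from Theorem~\ref{th:ek} with $\tau=1/(2M)$. We obtain homeomorphisms $\tilde e_i$ of $\R^k$ that equal $e_i$ on $C_i$ and move points by at most $\eps r_i$. Define
\[
\tilde h=h\ \text{ on }E',\qquad \tilde h=h_i\tilde e_i\ \text{ on }D_i^{s_j}\ \text{ for $i$ of color }j .
\]
These formulas agree on overlaps, and $\tilde h=h_i\tilde e_i$ on all of $E_j\cap D_i^3$. On $D_i^{s_j}$ we have $\|\phi\tilde h-\id\|\le110\eps'r_i+\eps r_i\le\eps\rho$.

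To check injectivity, suppose $\tilde h(u)=\tilde h(w)$. If both points are in $E'$, then $u=w$. Otherwise we may assume $u\in D_i^{s_j}$ with $i$ of color $j$. From $\|u-w\|\le\eps(\rho(u)+\rho(w))$ we get $\|u-w\|\le3\eps\rho(u)<r_i$. So both points are in $E_j\cap D_i^3$, where $\tilde h$ is injective. This completes the induction.

\medskip\noindent\emph{Step 5: extension across $F$.}
Take $j=M$ and $\eps=10^{-3}$, which determines $\delta_k$. We obtain an $\eps$-chart $h$ on $B_1\setminus F$. For $u\in F\cap B_1$, the fiber $\phi^{-1}(u)$ is the single point $\psi(u)$, and we set $h(u)=\psi(u)$. The extended map is injective.

It is also continuous. Indeed, if $u_l\to u\in F\cap B_1$, then $\phi h(u_l)\to u$. By properness the points $h(u_l)$ stay in a compact set, and they can accumulate only in $\phi^{-1}(u)=\{h(u)\}$.

Therefore $h$ embeds the compact ball $\bar B_{3/4}$ in $Y$. By Step~2, $h(B_{3/4})$ contains the open set $\phi^{-1}(B_{1/2})$. The conclusion follows.
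\end{proof}

\subsection{Descent flow and Baire category}

Let $U$ be an open neighborhood of $\bar x$ in which $f\ge0$ and the hypotheses of Theorem~\ref{th:main} hold. For the rest of this section, $S$ stands for $S\cap U$. Put
\[
g=\sqrt{8f/\mu}.
\]
Then \PL{} says $\|\nabla g\|\ge2$ on $U\setminus S$. Since $\nabla g$ is continuous there, a partition of unity gives a smooth vector field $\xi$ on $U\setminus S$ with
\[
\|\xi\|\le1,\qquad\langle\nabla g,\xi\rangle\ge1 .
\]
The set $U_0=\{x\in U: g(x)<\dist(x,\R^n\setminus U)\}$ is an open neighborhood of $S$.

\begin{lemma}\label{lem:retract}
There is a continuous map $\pi\colon U_0\to S$ with $\|\pi(x)-x\|\le g(x)$.
\end{lemma}
\begin{proof}
Set $\pi=\id$ on $S$. For $x\in U_0\setminus S$, follow the flow of $-\xi$. The speed is at most $1$ and $g$ decreases at rate at least $1$. So the maximal trajectory lasts a time at most $g(x)$ and converges to a point $\pi(x)\in U$. By maximality $\pi(x)\in S$. This gives the inequality, and with it continuity at points of $S$.

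Given $x\notin S$ and $\eps>0$, choose a time at which its trajectory is at a point $y\in U_0$ with $g(y)<\eps$. At that time, the trajectory of any $x'$ close to $x$ is at a point $y'\in U_0$ with $g(y')<\eps$ and $\|y'-y\|<\eps$. Hence $\|\pi(x')-\pi(x)\|<3\eps$.
\end{proof}

Call a symmetric matrix \emph{gapped} if its spectrum lies in $\{0\}\cup[1,\infty)$. By Lemma~\ref{lem:point}, the matrix $A_p=(4H_p/\mu)^{1/2}$ is gapped for each $p\in S$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we have
\begin{equation}\label{eq:first}
g(x)=\|A_p(x-p)\|+o(\|x-p\|)\qquad\text{as }x\to p .
\end{equation}
Fix $\eta=\min\{1/20,\delta_1/4,\dots,\delta_n/4\}$. The next lemma needs no upper bound on $\|A\|$, which is why unbounded Hessians cause no difficulty.

\begin{lemma}\label{lem:local}
Let $N$ be closed in $S$, with $S\setminus N$ locally Euclidean. Let $B\subset U_0$ be a closed ball centered at $p_0\in N$. Suppose a gapped matrix $A$ satisfies
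\begin{equation}\label{eq:uniform}
\big|\,g(x)-\|A(x-p)\|\,\big|\le\eta\|x-p\|\qquad\text{for all }p\in N\cap B\text{ and }x\in B .
\end{equation}
Then, near $p_0$, the set $S$ is a topological manifold of dimension $k=\dim\ker A$.
\end{lemma}
\begin{proof}
Translate and rescale, dividing lengths and $g$ by the same factor, so that $B=\bar B_{10}$. Let $P$ be the orthogonal projector onto $K=\ker A\cong\R^k$. Since $A$ is gapped, $\|v\|\le\|Pv\|+\|Av\|$ for all $v$. As $g$ vanishes on $S$, \eqref{eq:uniform} then gives
\begin{equation}\label{eq:cone}
\|A(x-p)\|\le2\eta\|P(x-p)\|\qquad\text{for }p\in N\cap B,\ x\in S\cap B .
\end{equation}
If $k=0$, this says $S\cap B=\{0\}$. Assume $k\ge1$, and set
\[
Y=\{x\in S\cap B:\|Px\|<4\},\qquad\phi=P|_Y,\qquad F=P(N\cap B).
\]
By~\eqref{eq:cone} with $p=0$, points of $Y$ have norm less than $5$. So $Y$ is an open neighborhood of $0$ in $S$. The map $\phi\colon Y\to B_4\subset K$ is proper because $S\cap B$ is compact, and $F$ is compact. Also by~\eqref{eq:cone}, $Px=Pp$ forces $x=p$. Thus $\phi^{-1}(F)=N\cap Y$, and hypothesis~(i) of Proposition~\ref{prop:remove} holds.

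We now verify~(ii). The map $Pp\mapsto Ap$ from $F$ to $K^\perp$ is $2\eta$-Lipschitz. Extend it to $K$ with the same constant, by Kirszbraun's theorem. Since $A$ is invertible on $K^\perp$, we obtain a continuous map $\Gamma\colon K\to\R^n$ with $P\Gamma=\id$ and
\[
\|A(\Gamma(u)-p)\|\le2\eta\|u-Pp\|\qquad\text{for all }p\in N\cap B .
\]
For $u\in K$ with $\|u\|<3$, choose $p\in N\cap B$ with $\|u-Pp\|=\rho(u)$, where $\rho=\dist(\cdot,F)$. The convex set
\[
W_u=\{x\in\R^n: Px=u,\ \|A(x-p)\|\le2\eta\rho(u)\}
\]
contains $\Gamma(u)$ and $\phi^{-1}(u)$. We have $\rho(u)\le3$ and $\|Ap\|\le2\eta\|Pp\|\le12\eta$. So each $x\in W_u$ satisfies $\|x\|\le3+18\eta\le4$ and $\|x-p\|\le2\rho(u)$. By Lemma~\ref{lem:retract} and~\eqref{eq:uniform},
\[
\|\pi(x)-x\|\le g(x)\le4\eta\rho(u)<1 .
\]
Hence $\pi(x)\in Y$ and $\|\phi\pi(x)-u\|\le\delta_k\rho(u)$ for all $x\in W_u$. It follows that
\[
\psi(u)=\pi(\Gamma(u)),\qquad G_t(y)=\pi\big((1-t)y+t\,\Gamma(Py)\big)
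\]
satisfy~(ii). Proposition~\ref{prop:remove} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The set $S$ is locally Euclidean.}
Let $N$ be the set of points where it is not, and suppose $N\neq\emptyset$. The set $N$ is closed in $U$, hence locally compact. Let $(A^{(i)})$ be a dense sequence in the set of gapped matrices. Let $N_{ij}$ consist of the points $p\in N$ such that
\[
\big|\,g(x)-\|A^{(i)}(x-p)\|\,\big|\le\eta\|x-p\|\qquad\text{for all }x\in U\cap B(p,1/j).
\]
These sets are closed in $N$, and they cover $N$ by~\eqref{eq:first}. By Baire's theorem, some $N_{ij}$ contains a neighborhood in $N$ of a point $p_0$. Then~\eqref{eq:uniform} holds with $A=A^{(i)}$ on a small ball around $p_0$. Lemma~\ref{lem:local} shows that $p_0\notin N$, a contradiction.

\emph{Dimension.}
Given $p\in S$, we may now apply Lemma~\ref{lem:local} with $N=\{p\}$ and $A=A_p$. It shows that $S$ has dimension $\dim\ker H_p$ near $p$. Together with Lemma~\ref{lem:point}, this proves $\mu$-\MBo. The rank of $H_p$ is locally constant because the dimension is.

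\emph{Flatness.}
Let $k$ be the dimension of $S$ near $\bar x$. If $k=n$, then $S$ is open there by invariance of domain. Otherwise take $p\in S$ near $\bar x$ and translate it to $0$. For all small $R$, we have $|g(x)-\|A_px\||\le\|x\|/10$ on $B_R$. So the set
\[
Z=\{x\in B_R:\|A_px\|>\|x\|/10\}
\]
misses $S$. Shrinking the component in $\ker H_p$ deformation retracts $Z$ onto a punctured ball of $(\ker H_p)^\perp$, so $Z$ is homotopy equivalent to $\Sph^{n-k-1}$.

Flow each $x\in B_{R/4}\setminus S$ along $+\xi$ for time $R/2$. The trajectory stays in $B_{3R/4}\setminus S$. Its endpoint $y$ has $g(y)\ge R/2$, hence $\|A_py\|\ge2R/5$ and $y\in Z$. So the inclusion $B_{R/4}\setminus S\to B_R\setminus S$ is homotopic to a map into $Z$, and Theorem~\ref{th:flat} applies.
\end{proof}

\begin{remark}[Approximate Hessians]
The set $S$ is still locally Euclidean if the Hessians exist only up to a small error. Put $\theta=\eta/7$, which depends only on $n$. Suppose that for each $p\in S$ some $H\succeq0$ satisfies
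\[
|f(p+v)-\tfrac12\langle v,Hv\rangle|\le\tfrac18\mu\theta^2\|v\|^2\qquad\text{for all small }v.
\]
Then $A=(4H/\mu)^{1/2}$ satisfies $|g(p+v)-\|Av\||\le\theta\|v\|$. Let $e$ be a unit eigenvector of $A$ with eigenvalue $\lambda<1$. For small $t>0$, QG gives $y\in S$ with $\|y-p-te\|\le g(p+te)/2\le2t/3$. Hence $\lambda t/3\le\|A(y-p)\|\le5\theta t/3$. Replacing all such eigenvalues by zero yields a gapped matrix with error $6\theta<\eta$. This is all that the Baire argument uses.
\end{remark}

\section{Four equivalent properties under small oscillation}\label{sec:jump}

We now ask how much discontinuity the full equivalence tolerates. The arguments here are elementary. We say the second derivatives of $f$ \emph{oscillate by at most $\omega$} if, on a ball around $\bar x$ and for some symmetric matrix $A$,
\begin{equation}\label{eq:osc}\tag{O$_\omega$}
A\preceq\nabla^2f\preceq A+\omega I .
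\end{equation}
This means that $f-\frac12\langle x,Ax\rangle$ is convex and $f-\frac12\langle x,(A+\omega I)x\rangle$ is concave. Then $\nabla f$ is Lipschitz with constant $L=\|A\|+\omega$. The ratio $L/\mu$ is unrestricted, and $f$ need not be twice differentiable.

\begin{proposition}[QG $\Rightarrow$ EB and \PL]\label{prop:qg-eb}
Suppose $\mu$-\textup{QG} and~\eqref{eq:osc} hold with $\omega<4\mu$. Then \textup{EB} holds with constant $\mu-\omega/4$, and \PL{} holds with constant $(\mu-\omega/4)^2/\mu$.
\end{proposition}
\begin{proof}
Take $x\notin S$ near $\bar x$ and a nearest point $y\in S$. Put $d=\|x-y\|$ and $\varphi(t)=f(y+t(x-y)/d)$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''$ lies almost everywhere in an interval of length $\omega$. The weight $2t/d-1$ has integral zero on $[0,d]$, and its negative part has integral $d/4$. Therefore
\[
\varphi'(d)-\frac{2\varphi(d)}d=\int_0^d\Big(\frac{2t}d-1\Big)\varphi''(t)\,\mathrm dt\ge-\frac{\omega d}4 .
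\]
By QG, $2f(x)/d\ge\sqrt{2\mu f(x)}\ge\mu d$. Hence $\|\nabla f(x)\|\ge\varphi'(d)\ge(1-\frac\omega{4\mu})\,2f(x)/d$, and both claims follow.
\end{proof}

The next proof starts by minimizing over the strongly convex directions. This is the Lyapunov--Schmidt reduction also used in~\cite{Fee} and~\cite[Lem.~2.15]{RB}.

\begin{proposition}[QG $\Rightarrow$ graph]\label{prop:graph}
Suppose $\mu$-\textup{QG} and~\eqref{eq:osc} hold with $\omega<\mu$. Then, near $\bar x$, the set $S$ is the graph of a Lipschitz map $\sigma$ from an open subset of a subspace $K$ to $K^\perp$.
\end{proposition}
\begin{proof}
Take $\bar x=0$. Let $K$ be the sum of the eigenspaces of $A$ with non-positive eigenvalues, so that $A\succeq aI$ on $K^\perp$ for some $a>0$. Work in a product of small closed balls of $K$ and $K^\perp$. For each $u\in K$, the function $v\mapsto f(u+v)$ is $a$-strongly convex. Its minimizer $\sigma(u)$ in the ball of $K^\perp$ is $(L/a)$-Lipschitz in $u$, and $\sigma(0)=0$. Within the product, $S$ is the graph of $\sigma$ over a closed set $Z\ni0$.

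Given a small $u\in K$, let $z\in Z$ be nearest to $u$. Then $\dist(u+\sigma(u),S)\ge\|u-z\|$. Both $f$ and $\nabla f$ vanish at $z+\sigma(z)$, and $A+\omega I\preceq\omega I$ on $K$. Thus
\[
\tfrac\mu2\|u-z\|^2\le f(u+\sigma(u))\le f(u+\sigma(z))\le\tfrac\omega2\|u-z\|^2 .
\]
Since $\omega<\mu$, we get $u=z$. So $Z$ is a neighborhood of $0$ in $K$.
\end{proof}

\begin{theorem}\label{th:jump}
Suppose $f$ has a Hessian at $\bar x$ and satisfies~\eqref{eq:osc} with $\omega<\mu$. If one of \PL, \textup{EB}, \textup{QG} and \MBo{} holds at $\bar x$ with constant $\mu$, then all four hold with constant $\mu-\omega$.
\end{theorem}
\begin{proof}
Each of the three inequalities implies $\mu$-QG. Proposition~\ref{prop:qg-eb} then gives EB and \PL{} with constant $\mu-\omega/2$. By Proposition~\ref{prop:graph}, $S$ is a Lipschitz graph over a subspace $K$. Its tangent cone at $\bar x$ projects onto $K$ and contains no non-zero vector of $K^\perp$. By Lemma~\ref{lem:point} this cone is $\ker H_{\bar x}$. Hence $\dim K=\dim\ker H_{\bar x}$, and $\mu$-\MBo{} holds.

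Conversely, assume $\mu$-\MBo{} and put $K=\ker H_{\bar x}$. From $H_{\bar x}\preceq A+\omega I$ we get $\nabla^2f\succeq H_{\bar x}-\omega I$. So $f$ is $(\mu-\omega)$-strongly convex along $K^\perp$. In particular, the projection onto $K$ is injective on $S$ near $\bar x$. By invariance of domain, its image is a neighborhood of the projection of $\bar x$. Thus, for $x$ near $\bar x$, the slice $x+K^\perp$ contains a nearby point of $S$. Strong convexity on that slice gives \PL, EB and QG at $x$ with constant $\mu-\omega$.
\end{proof}

If $f$ is $\C p$ with $p\ge2$, then~\eqref{eq:osc} holds for every $\omega>0$, and $\sigma$ is $\C{p-1}$ by the implicit function theorem. This recovers the equivalence in~\cite{RB}, including the smoothness of $S$.

\begin{remark}[Both thresholds are sharp]
The function $\frac\mu2\max(x,0)^2$ on $\R$ satisfies $\mu$-\PL{} and~\eqref{eq:osc} with $\omega=\mu$. Its minimizers form a half-line, so Proposition~\ref{prop:graph} fails at $\omega=\mu$.

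Next let $S=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$ and $f=0$ on $S$. On a complementary interval of length $2d$, put $t=\dist(x,S)$ and
\[
f(x)=\mu t^2\ \text{ if }t\le d/2,\qquad f(x)=\tfrac\mu2d^2-\mu(d-t)^2\ \text{ if }t\ge d/2 .
\]
Then $f'$ is $2\mu$-Lipschitz, so~\eqref{eq:osc} holds with $\omega=4\mu$. Also $\mu$-QG holds, because $d^2-t^2\ge2(d-t)^2$ for $d/3\le t\le d$. The midpoints of the intervals are critical points outside $S$ that accumulate at $0$. So EB and \PL{} fail with every constant.
\end{remark}

\section{What fails for twice differentiable functions}\label{sec:ex}

Each function below is twice differentiable on $\R^2$ and $\C\infty$ away from $\bar x=0$. We write $z=(x,y)$.

The first three examples share a construction. For $j\ge2$, the discs with centers $z_j=(2^{-j},0)$ and radii $r_j=4^{-j}$ are disjoint. Let $f_j$ be smooth functions with uniformly bounded second derivatives, equal to $y^2/2$ outside a compact subset of the open unit disc. Put
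\[
f(z)=r_j^2f_j\big((z-z_j)/r_j\big)\ \text{ on the $j$th disc},\qquad f(z)=y^2/2\ \text{ elsewhere}.
\]
On the $j$th disc, $\nabla f(z)-(0,y)=O(r_j)=O(\|z\|^2)$. So $f$ is twice differentiable at $0$ too, and its Hessian is bounded.

\begin{example}[Under \PL, $S$ need not be a graph]\label{ex:spiral}
Let $\Psi$ rotate each $z$ by the angle $\tau(\|z\|)$, where $\tau$ is smooth, equals $2\pi$ near $0$, and vanishes on $[1/2,\infty)$. This is a diffeomorphism, so its second component $\Psi_2$ has gradient bounded away from zero. Take $f_j=\Psi_2^2/2$. Then $f$ is \PL. In the unit disc, the curve $\{\Psi_2=0\}$ contains the center and another point on every line through the center. Hence no linear functional is injective on $S$ near $0$. In particular, $S$ is not a $\C1$ submanifold.
\end{example}

\begin{example}[QG and MB together do not imply EB]\label{ex:qg}
Take $f_j=y^2/2+b$, where $b\ge0$ is smooth, is supported in the open upper half-disc, and has $\nabla b(0,\frac12)=(0,-\frac12)$. Then $S$ is the horizontal axis, and QG and MB hold. Critical points outside $S$ accumulate at $0$.
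\end{example}

\begin{example}[MB does not imply QG]\label{ex:mb}
Take $f_j=(1-(1-\frac1j)b)\,y^2/2$, where $0\le b\le1$ is smooth, is supported in the open upper half-disc, and has $b(0,\frac12)=1$. Then $S$ is the horizontal axis and MB holds at each of its points. At $z_j+(0,r_j/2)$, the ratio $f/\dist(\cdot,S)^2$ equals $1/(2j)$.
\end{example}

The last example must have an unbounded Hessian, because EB implies \PL{} when the gradient is Lipschitz~\cite{KNS}.

\begin{example}[EB implies neither \MBo{} nor \PL]\label{ex:eb}
Let $\Theta$ be smooth, even, positive on $(-1,1)$, and equal to $(|t|-1)^2$ for $|t|\ge\frac12$. Let $b$ be smooth, even and non-increasing on $[0,\infty)$, with $b=1$ on $[0,\frac12]$ and $b=0$ on $[1,\infty)$. With $w=w(x)=e^{-1/x^2}$ and $t=y/w$, define
\[
f(x,y)=w^2\,\Theta(t)+x^2w\,b(t)\ \text{ for }x\ne0,\qquad f(0,y)=y^2 .
\]
Where $|y|\ge w$ we have $f=(|y|-w)^2$, so $f$ is smooth away from $0$. We compute
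\begin{align*}
\partial_yf&=w\,\Theta'(t)+x^2b'(t),\\
\partial_xf&=ww'\,\big(2\Theta(t)-t\Theta'(t)\big)+2w\,(x+1/x)\,b(t)-x^2w'\,t\,b'(t).
\end{align*}
The function $\Theta'(t)-2t$ is bounded, and $2\Theta(t)-t\Theta'(t)=O(1+|t|)$. Hence $\nabla f-(0,2y)=O(x^2)$, and $f$ is twice differentiable at $0$.

Here $S=\{|y|=w(x)\}$, so $\dist(z,S)\le w\,\big||t|-1\big|$. If $|t|\ge\frac12$, the two terms of $\partial_yf$ do not have opposite signs, so $|\partial_yf|\ge2w\,\big||t|-1\big|$. If $|t|\le\frac12$, then $|\partial_xf|\ge4w-O(w|w'|)\ge w$ for small $x$. Thus EB holds with constant $1$ near $0$, including on $\{x=0\}$ by continuity. But $S$ consists of two curves that touch at $0$, so it is not a manifold. By Theorem~\ref{th:main}, \PL{} fails as well.
\end{example}

Together with \PL{} $\Rightarrow$ EB $\Rightarrow$ QG, the last three examples exclude every implication not displayed in the introduction.

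\section{Conclusions and perspectives}

Under \PL, the existence of the Hessian on the set of minima is enough to make that set a topological submanifold. Continuity of the Hessian, or small oscillation, has two further effects: it makes the set a graph, and it makes the four conditions interchangeable. We leave three questions open.
\begin{itemize}
\item Under the hypotheses of Theorem~\ref{th:main}, does a local homeomorphism turn $f$ itself into a quadratic form? We only straighten its set of minima.
\item Can the charts of $S$ be chosen differentiable, or bi-H\"older when the Hessian is bounded?
\item Through Theorem~\ref{th:alpha}, our proof relies on the topological Poincar\'e conjecture. Is such an input unavoidable?
\end{itemize}

\appendix
\section{Local form of the $\alpha$-approximation theorem}\label{app}

We derive Theorem~\ref{th:alpha} from four published results, and claim no novelty for the derivation. A map is a \emph{$\delta$-equivalence} if it has a homotopy inverse for which the tracks of both homotopies, measured in the target, have diameter less than $\delta$. It is a $\delta$-equivalence \emph{over} a subset of the target if the inverse and the homotopies are given over that subset.

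\begin{enumerate}
\item[(T1)] For each $k$ and $\eps>0$ there is $\delta>0$ such that every $\delta$-equivalence from a closed $k$-manifold to $\Sph^k$ is $\eps$-close to a homeomorphism. See~\cite{CF} for $k\ge5$, \cite[Thm.~4]{FW} for $k=4$, and~\cite{J2,J3} with Perelman's proof of the Poincar\'e conjecture for $k=2,3$. The combined statement is~\cite[Thm.~4.7]{LN}.

\item[(T2)] (Splitting theorem~\cite{CF}.) Let $k\ge5$. If a proper map from a $k$-manifold to $\Sph^{k-1}\times\R$ is a $\delta$-equivalence over $\Sph^{k-1}\times[-2,2]$ with $\delta$ small enough, then the preimage of $\Sph^{k-1}\times[-1,1]$ contains a bicollared $(k-1)$-sphere on which the map is a homotopy equivalence.

\item[(T3)] (Sphere theorem~\cite[Ch.~4]{Hem}.) In a connected orientable $3$-manifold, the complement of any proper $\pi_1$-invariant subgroup of $\pi_2$ contains the class of a bicollared embedded sphere.

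\item[(T4)] (Thin h-cobordism theorem~\cite[\S2.1]{Qui}, \cite[\S7.2]{FQ}, in a special case.) For each $\eps>0$ there is $\delta>0$ with the following property. Let $(W;\partial_0W,\partial_1W)$ be a $5$-dimensional topological cobordism. Let $e\colon W\to B_2\subset\R^4$ be proper and a homeomorphism on $\partial_1W$. Suppose that, for $i=0,1$, the set $e^{-1}(B_{3/2})$ deforms in $W$ into $\partial_iW$, keeping its points in $\partial_iW$ fixed, along tracks whose $e$-images have diameter less than $\delta$. Then $W$ has a product structure over $\bar B_1$ whose lines have $e$-images of diameter less than $\eps$.
\end{enumerate}
In (T4), the deformation into $\partial_1W\cong B_2$ supplies the controlled simple connectivity that the general theorem requires.

\begin{proof}[Proof of Theorem~\ref{th:alpha}]
For $k=1$, the equality $\psi(s)=\psi(t)$ forces $|s-t|\le2\delta$. Erasing the loops of a piecewise linear approximation of $\psi$ and reparameterizing gives $h$.

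\medskip\noindent\emph{The case $k\notin\{1,4\}$.}
We construct $h$ on $B_3$, with image containing $\phi^{-1}(B_{5/2})$. The plan is to close up a piece of $X$ and apply (T1).

Let $R=\{6<\|u\|<7\}$. There is a bicollared $(k-1)$-sphere $\Sigma\subset\phi^{-1}(R)$ such that $\phi\colon\Sigma\to R$ is not null-homotopic. For $k\ge5$ this is (T2). For $k=2,3$, the restriction of $\psi$ to $\{\|u\|=6.5\}$ is a singular sphere with this property. If $k=2$, approximate it by an edge loop and split that into simple loops. If $k=3$, apply (T3) to the kernel of $\phi_*$ on $\pi_2$. Orientability holds because loops in $\phi^{-1}(B_9)$ contract in $X$, by means of $G$ and $\psi$.

In the same way, $\Sigma$ is null-homotopic in $\phi^{-1}(B_{7.5})$, so it bounds a compact connected submanifold $X_0$ there. Since $\phi|_\Sigma$ is not null-homotopic, $X_0$ meets $\phi^{-1}(0)$. Any two points of $\phi^{-1}(\bar B_5)$ are joined by a path that misses $\Sigma$, so $\phi^{-1}(\bar B_5)\subset X_0$.

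The quotient $X'=X_0/\Sigma$ is a closed manifold. Let $c\colon X\to X'$ collapse everything outside the interior of $X_0$ to a point $*$. Fix a Lipschitz map $q\colon\R^k\to\Sph^k$ that sends $\{\|u\|\ge4\}$ to a point $\infty$ and $B_4$ homeomorphically onto the rest. Let $\lambda\colon\R^k\to\bar B_8$ be a continuous, radially monotone map that preserves rays, is the identity on $B_{4-\delta}$, and equals $8u/\|u\|$ for $\|u\|\ge4$. Define $\phi'\colon X'\to\Sph^k$ and $\psi'\colon\Sph^k\to X'$ by
\[
\phi'c=q\phi,\qquad\psi'q=c\psi\lambda .
\]
Then $\phi'\psi'$ is $O(\delta)$-close to the identity, hence homotopic to it along short geodesics. In particular $\phi'$ has degree $\pm1$, so $\phi\colon\Sigma\to R$ is a homotopy equivalence.

On $X_0$, follow $cG_t$ by $c\psi((1-t)\phi+t\lambda\phi)$. This is a homotopy $J$ from $c$ to $\psi'\phi'c$, and the $\phi'$-images of its tracks have diameter $O(\delta)$. For $J$ to descend to $X'$, we must make it constant on $\Sigma$. On $\Sigma$ it starts and ends at $*$ and takes values in $Z=c(\phi^{-1}(R'))$, where $R'=\{5\le\|u\|\le8.5\}$.

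Let $s\colon R'\to\Sigma$ be a homotopy inverse of $\phi|_\Sigma$. Within $\{\|\phi\|\ge4\}$, the inclusion of $\phi^{-1}(R')$ is homotopic to $\psi\phi\simeq\psi\phi s\phi\simeq s\phi$. By homotopy extension, it is homotopic to a retraction $r$ onto $\Sigma$, say through $L_t$. Following $L_t$ by $L_{1-t}r$ and using homotopy extension again, we may keep $\Sigma$ fixed. Composing with $c$ shows that $Z$ contracts to $*$ inside $(\phi')^{-1}(\infty)$, keeping $*$ fixed.

We can therefore alter $J$ on a collar of $\Sigma$, inside $(\phi')^{-1}(\infty)$ and without changing its ends, so that it is constant on $\Sigma$. Thus $\phi'$ is an $O(\delta)$-equivalence. By (T1) there is a homeomorphism $\theta\colon X'\to\Sph^k$ that is as close to $\phi'$ as we wish when $\delta$ is small. Take $h=c^{-1}\theta^{-1}q$ on $B_3$.

\medskip\noindent\emph{The case $k=4$.}
As in~\cite{FW}, we use a thin h-cobordism. Fix a small $\gamma>0$ and apply the previous case to $\phi\times\id_\R$. If $\delta$ is small, we get an open embedding $\Phi$ of the ball $B_3\subset\R^5$ into $X\times\R$ with $\|(\phi\times\id)\Phi-\id\|\le\gamma$. Its image contains the preimage of $B_{5/2}$. Let $\tau$ be the real component of $\Phi$, and put
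\[
W=\{(u,s)\in B_2\times(-1,1):\tau(u,s)\ge0,\ s\le2\gamma\},\qquad e(u,s)=u .
\]
Since $|\tau-s|\le\gamma$, the map $e$ is proper. The boundary of $W$ has two disjoint parts: $\partial_1W=B_2\times\{2\gamma\}$, and $\partial_0W=\{\tau=0\}$, which $\Phi$ identifies with an open subset of $X$.

Over $B_{7/4}$, we can retract a thin slab around $W$ onto $W$. To do so, push $\{s>2\gamma\}$ down along the lines of $\R^4\times\R$, and push $\{\tau<0\}$ up along the lines of $X\times\R$. Compose this retraction with the vertical deformations onto $\{s=2\gamma\}$ and onto $\{\tau=0\}$ in these two product structures. The result is the pair of deformations required by (T4), with tracks of size $O(\gamma)$. For small $\gamma$, the product structure from (T4), applied with $\eps/2$, embeds $B_1\subset\partial_1W$ into $\partial_0W\subset X$. This embedding is $h$.
\end{proof}

\end{document}
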